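\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Second-order plus first-order primal-dual dynamics with nonlinear equality constraints: fast rates and a hidden regularization near compact solution sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

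\begin{abstract}
We study the second-order plus first-order primal-dual system of Zhu, Hu, and Fang, with damping $\alpha/t$ and Tikhonov parameter $c/t^r$, for smooth finite-dimensional problems with nonlinear equality constraints. We consider the trajectories attracted by a compact solution set on which the constraint Jacobian has full rank and near which the objective is geodesically convex or of Morse--Bott type. The parameter $\alpha$ exceeds an explicit threshold, which is $3$ when the solutions share a multiplier. For $r\ge2$, the objective residual and the feasibility violation are $\cO(1/t^2)$ under either a H\"older error bound or a nonresonance condition on the singular values of the Jacobian. The system also generates a regularization of its own. If the singular values are nonresonant and have constant multiplicities, as always for one constraint, then some cluster point is stationary on the solution set for a weighted sum of the singular values, to which the Tikhonov term is added only when $r=2$. The trajectory converges if this stationary point is unique, and under the error bound all its cluster points are stationary. For almost every attracted trajectory the weights are not all zero, however large $\alpha$ is. For $r<2$ the hidden term is dominated, and some cluster point is stationary for the norm.
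\end{abstract}

\noindent\textbf{AMS classification.} 34D05; 34C29; 37N40; 70H11; 90C30.

\section{Introduction}

Let $f:\R^n\to\R$ and $h:\R^n\to\R^m$, $1\le m<n$, be of class $\mathcal C^\infty$. This paper deals with the equality constrained optimization problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x),\quad\text{s.t. } h(x)=0 .
\end{equation}
Nonlinear constraints of this kind express normalization, orthogonality, or the interpolation of data by a nonlinear model. The feasible set $M=h^{-1}(0)$ is in general not convex, and the solutions are often not isolated. A method for \eqref{prob} therefore raises two questions: how fast it converges, and which solution it finds.

For unconstrained convex problems, both questions have been studied through the system
\[
\text{(AVD)}_{\alpha,\epsilon}\qquad \ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .
\]
Su, Boyd, and Cand\`es \cite{SBC} obtained the rate $\cO(1/t^2)$ for $\epsilon=0$ and $\alpha\ge3$. Attouch, Chbani, and Riahi \cite{ACR} added the Tikhonov term. For $\epsilon(t)=c/t^r$, they showed that the rate persists when $r>2$ and that the regularization steers the trajectory to the minimal norm solution when $r<2$.

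For linear constraints $Ax=b$, primal-dual versions with the same rate were analyzed by Zeng, Lei, and Chen \cite{ZLC} and by Bo\c t and Nguyen \cite{BN}. He, Hu, and Fang \cite{HHF} used a first-order equation for the multiplier, and Zhu, Hu, and Fang \cite{ZHF} combined it with Tikhonov regularization:
\[
\text{(ZHF)}\qquad
\begin{cases}
\ddot x+\frac{\alpha}{t}\dot x=-\nabla f(x)-A^T\lambda-\rho A^T(Ax-b)-\epsilon(t)x,\\
\dot\lambda=t\big(A(x+\frac{t}{\alpha-1}\dot x)-b\big).
\end{cases}
\]
For convex $f$ and $\alpha\ge3$, they proved $\cO(1/t^2)$ rates when $r>2$. When $r<2$ and $\rho>0$, they proved that the minimal norm solution is a strong cluster point. Li and Xiao \cite{LX} recently obtained fast rates together with convergence of the whole trajectory for a related system, and He \cite{He} treated convex inequality constraints. These works concern convex feasible sets. Accelerated dynamics on curved sets have been built by other means, namely intrinsically on a manifold \cite{AOBL} or through constraints on the velocity \cite{MJ}.

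Here we consider the extension of (ZHF) to the problem \eqref{prob},
\begin{equation}\label{sys}
\begin{cases}
\ddot x+\frac{\alpha}{t}\dot x=-\nabla f(x)-Dh(x)^T\big(\lambda+\rho h(x)\big)-\epsilon(t)x,\\
\dot\lambda=t\big(h(x)+\frac{t}{\alpha-1}Dh(x)\dot x\big),
\end{cases}
\qquad \epsilon(t)=\frac{c}{t^r},
\end{equation}
where $t\ge t_0>0$, $\rho\ge0$ and $c,r>0$. We also allow $c=0$, and count it as a case with $r>2$. Let $S$ be a compact set of solutions on which $Dh$ has full rank and near which $f|_M$ is geodesically convex or of Morse--Bott type. Let $\alpha$ satisfy the condition (H3) below, which reads $\alpha>3$ when the points of $S$ share a multiplier. For the trajectories attracted by $S$, we prove the following.

\begin{itemize}
\item[(a)] \emph{Acceleration survives.} For $r\ge2$, both $|f(x(t))-f^*|$ and $\|h(x(t))\|$ are $\cO(1/t^2)$, provided that a H\"older error bound holds or that the singular values of $Dh$ satisfy $\sigma_i+\sigma_j\ne\sigma_k$ on $S$ (Theorem \ref{thm:rates}).

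\item[(b)] \emph{The system regularizes itself.} Let $r\ge2$, and let the singular values satisfy this nonresonance condition and have constant multiplicities on $S$. Then the selection of a solution is governed by
\begin{equation}\label{U}
U(x)=\frac{c_0}{2}\|x\|^2+\sum_B J_B\,\sigma_B(x),\qquad c_0=\begin{cases}c,&r=2,\\0,&r>2,\end{cases}
\end{equation}
where the $\sigma_B$ are the distinct singular values and the constants $J_B\ge0$ depend on the trajectory. Some cluster point is stationary for $U$ on $S$, and all are under the error bound. If $U$ has only one stationary point, the trajectory converges to it (Theorem \ref{thm:select}).

\item[(c)] \emph{The hidden term is almost always present.} In the setting of (b), the initial data for which all $J_B$ vanish form a Lebesgue null set (Theorem \ref{thm:ae}).

\item[(d)] \emph{Slow regularization dominates it.} For $r<2$, some cluster point is stationary for $\|x\|^2$ on $S$. The trajectory converges to the minimal norm solution if there is no other stationary point (Theorem \ref{thm:slow}).
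\end{itemize}

For affine $h$ the sum in \eqref{U} is constant, so the linear theory cannot see it. Yet under the assumptions of Corollary \ref{cor:weight}, multiplying $Ax-b$ by a factor arbitrarily close to $1$ near $S$ makes almost every attracted trajectory converge to a solution prescribed in advance.

The mechanism is as follows. The multiplier oscillates at frequencies of order $t\sigma_i(x)$, and the term $\frac\alpha t\dot x$ does not damp this oscillation. The energy stored in it is of order $t^{-2}\sigma_i(x)$, which is exactly the size of a critical Tikhonov term. Potentials of this form, the adiabatic invariants behind them, and the role of resonances are known from the theory of strong constraining forces of Rubin and Ungar \cite{RU}, Takens \cite{Tak}, and Bornemann \cite{Bor}. We borrow these ideas, including the use of weak limits from \cite{Bor}. That theory treats singular limits of conservative systems on bounded time intervals, whereas we follow one dissipative trajectory for all time. A drift along a manifold of minimizers caused by noise is studied in \cite{LWA}.

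Section 2 fixes the assumptions and notation. Section 3 proves stability, the rates, and the persistence of the oscillation. Section 4 identifies the selected solutions, and Section 5 gives examples.

\section{Preliminary results}

Assumptions (H1)--(H3) are in force throughout the paper.

\begin{itemize}
\item[(H1)] The set $S\subset M$ is nonempty and compact, and $Dh$ is surjective on $S$. Moreover, $f=f^*$ on $S$ and $f>f^*$ on $V\setminus S$, where $V$ is a neighborhood of $S$ in $M$, small enough to be a submanifold of $\R^n$.
\item[(H2)] Either (a) $f$ is convex along every geodesic contained in $V$, or (b) $S$ is a smooth submanifold without boundary and $f-f^*\ge c_1\dist(\cdot,S)^2$ on $V$ for some $c_1>0$ (the Morse--Bott case).
\end{itemize}

For $x$ near $S$, put
\[
A=Dh,\quad G=AA^T,\quad \Gamma=G^{1/2},\quad N=A^TG^{-1},\quad P=\mathrm{Id}-NA,\quad \Lambda=-N^T\nabla f .
\]
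The eigenvalues $\sigma_1\le\dots\le\sigma_m$ of $\Gamma$ are the singular values of $A$, and $P$ is the orthogonal projector onto $\ker A$. We have
\begin{equation}\label{split}
\nabla f+A^T\lambda=P\nabla f+A^T(\lambda-\Lambda).
\end{equation}
For $x\in S$, $\Lambda(x)$ is the Lagrange multiplier. Fix a smooth map $\widehat\Lambda:V\to\R^m$ equal to $\Lambda$ on $S$, and let $\ell=\max_S\|D\widehat\Lambda\|$. One can always take $\widehat\Lambda=\Lambda|_V$, and one can take $\ell=0$ if the points of $S$ share a multiplier.

\begin{itemize}
\item[(H3)] $\alpha>3$ and $(\alpha-3)^2>(\alpha-1)\ell^2$.
\end{itemize}

The next three conditions are assumed only where stated.

\begin{itemize}
\item[(EB)] $\dist(\cdot,S)\le C(f-f^*)^{\theta_0}$ on $V$ for some $C,\theta_0>0$.
\item[(NR)] $\sigma_i(x)+\sigma_j(x)\ne\sigma_k(x)$ for all $x\in S$ and all $i,j,k$, not necessarily distinct.
\item[(CM)] For each pair $i,j$, the equality $\sigma_i=\sigma_j$ holds everywhere on $S$ or nowhere on $S$.
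\end{itemize}

Condition (EB) holds in case (H2)(b). After shrinking $V$, it also holds for analytic data, by the {\L}ojasiewicz inequality. Condition (NR) holds if $\sigma_m<2\sigma_1$ on $S$. Both (NR) and (CM) hold if $m=1$.

The tangent cone $T_S(\bar x)$ consists of the limits of $\theta_k(x_k-\bar x)$ with $\theta_k>0$ and $S\ni x_k\to\bar x$. We call $\bar x\in S$ \emph{stationary} for a smooth function $U$ on $S$ if the directional derivative $\partial_\xi U(\bar x)$ is nonnegative for all $\xi\in T_S(\bar x)$.

The system \eqref{sys} has a unique maximal solution for any initial data. We say that a solution is \emph{attracted by $S$} if it is global and
\[
\Delta(t):=\dist(x(t),S)+\|\dot x(t)\|+t\|h(x(t))\|+\frac{1+\|\lambda(t)\|}{t}\longrightarrow0 .
\]
Theorem \ref{thm:stab} and Proposition \ref{prop:basin} give sufficient conditions.

Replacing $f$ by $f+\frac\rho2\|h\|^2$ changes none of the assumptions, so we take $\rho=0$ in the proofs. Let $\pi$ be the nearest point projection onto $M$, and write $y=\pi(x)$, $\Phi=f(y)-f^*$ and $\delta=\dist(x,S)$. On a small compact neighborhood $\mathcal U$ of $S$, Taylor's formula gives
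\begin{equation}\label{taylor}
\begin{gathered}
h=\cO(\delta),\qquad x-y=Nh+\cO(\|h\|^2),\qquad D\pi=P+\cO(\|h\|),\\
\Lambda(x)=\widehat\Lambda(y)+\cO(\delta),\qquad P\nabla f=\cO(\sqrt\Phi+\|h\|).
\end{gathered}
\end{equation}
The last estimate uses that $f-f^*$ is smooth and nonnegative on $V$.

We work in the time $\tau=\ln t$, and a prime denotes $d/d\tau=t\,d/dt$. Set $a=\alpha-1$, $\beta=\alpha-3$, $T=t^2$, $e=T\epsilon(t)$, and
\[
\begin{gathered}
v=t\dot x,\qquad w=Pv,\qquad \eta=\frac{T}{a}h,\qquad \mu=\lambda-\eta,\\
d=\widehat\Lambda(y)-\mu,\qquad u=Av+ah,\qquad \nu=\lambda-\Lambda(x).
\end{gathered}
\]
Then \eqref{sys} becomes
\begin{equation}\label{log}
x'=v,\quad v'=-av-T(\nabla f+A^T\lambda)-ex,\quad \eta'=2\eta+\frac TaAv,\quad \mu'=\beta\eta .
\end{equation}
Using \eqref{split}, we find that $\zeta=(u,\nu)$ is a fast oscillator without friction:
\begin{equation}\label{osc}
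u'=-TG\nu+D^2h[v,v]-eAx,\qquad \nu'=\frac Tau-D\Lambda\,v .
\end{equation}
We will also use
\begin{equation}\label{rel}
v=w+Nu-aNh,\qquad \nu=\eta-d+\cO(\delta),\qquad y'=w+\cO(\|h\|\|v\|).
\end{equation}

Assumption (H2) enters only through the following lemma.

\begin{lemma}\label{lem:geo}
Let $d_S$ be the geodesic distance to $S$ in $M$.
\begin{itemize}
\item[(i)] Near $S$, the function $\frac12d_S^2$ has a Lipschitz Riemannian gradient $X$, with $\|X\|=d_S$ and $f-f^*\le\ip{\nabla f}{X}$. Along every $\mathcal C^1$ curve $y(\cdot)$ in $M$ near $S$, we have $\ip{y'}{X(y)'}\le(1+Cd_S(y))\|y'\|^2$ almost everywhere.
\item[(ii)] Call a smooth tangent vector field $E$ on $M$, defined near $\bar x\in S$, \emph{admissible} if $\ip{\nabla f}{E}\le C_E(f-f^*)$ for some constant $C_E$. Every vector of $T_S(\bar x)$ is a limit of vectors $E(\bar x)$ with $E$ admissible.
\end{itemize}
\end{lemma}

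\begin{proof}
(i) Near $S$, the point $\hat y\in S$ closest to $y$ in the geodesic distance is unique and Lipschitz in $y$. In case (b) this is the tubular neighborhood theorem. In case (a), $S$ is closed and locally convex, and the metric projection onto such a set is single-valued and locally Lipschitz on a neighborhood of it \cite{Wal}. Hence $\frac12d_S^2$ has the Lipschitz gradient $X(y)=-\exp_y^{-1}\hat y$.

Let $g:[0,1]\to\R$ be the restriction of $f-f^*$ to the geodesic from $\hat y$ to $y$, so that $g'(1)=\ip{\nabla f}{X}$. In case (a), $g'(1)\ge g(1)$ by convexity. In case (b), $g'(1)=2g(1)+\cO(d_S^3)\ge g(1)$.

Since $X$ is Lipschitz, $X(y)'$, where it exists, is also the derivative of $X$ along the geodesic with velocity $y'$. Thus $\ip{y'}{X(y)'}$ is the second derivative of $\frac12d_S^2$ along that geodesic. Half the squared geodesic distance to $\hat y$ touches $\frac12d_S^2$ from above at $y$ and has Hessian $\mathrm{Id}+\cO(d_S)$ there. This gives the last inequality.

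(ii) In case (a), take $E(y)=\theta\exp_y^{-1}\hat x$ with $\theta>0$ and $\hat x\in S$ close to $\bar x$. Convexity gives $\ip{\nabla f}{E}\le0$, and $\exp_{\bar x}^{-1}\hat x=\hat x-\bar x+\cO(\|\hat x-\bar x\|^2)$. In case (b), take any $E$ that is tangent to $S$ along $S$. The Hessian of $f|_M$ annihilates the tangent spaces of $S$, so $\ip{\nabla f}{E}$ vanishes on $S$ together with its differential. It is therefore $\cO(d_S^2)=\cO(f-f^*)$.
\end{proof}

\section{Convergence properties of the solution trajectories}

\subsection{An energy estimate and the stability of the solution set}

Define $\kappa=\delta+1/t$ and
\[
Q=\frac12\|v\|^2+T\Phi+\frac a2\|\eta-d\|^2+\frac a2\|d\|^2,\qquad W=\|w\|^2+T\Phi+\|d\|^2 .
\]
The next lemma shows that $W$ is dissipated. The oscillating variables $u$ and $\nu$ do not appear in $W$.

\begin{lemma}\label{lem:energy}
For $k>2$, let $\cE=\cE_1+\cE_2+a\|d\|^2+k\ip{w}{X(y)}$, where
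\[
\cE_1=\frac12\|v\|^2+T\big(f(x)-f^*+\ip{\mu}{h}\big)+\frac a2\|\eta\|^2+\frac e2\|x\|^2,\qquad
\cE_2=\frac1T\ip{v}{N(a^2\eta-a\beta d)}.
\]
There are $k>2$ and $\gamma,C>0$, independent of the solution, such that whenever $x\in\mathcal U$, $t\ge1$ and $Q\le T$,
\begin{align}
&\Big|\cE-Q-\frac e2\|x\|^2\Big|\le C\kappa(1+Q),\label{size}\\
&\cE'\le-\gamma W+\frac{e'}2\|x\|^2+C\kappa(1+e+Q)\quad\text{a.e.}\label{diss}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{taylor}, $f(x)-f^*=\Phi-\ip{\widehat\Lambda(y)}{h}+\cO(\delta\|h\|)$. Hence
\begin{equation}\label{fexp}
T\big(f(x)-f^*+\ip\mu h\big)=T\Phi-a\ip d\eta+\cO(\delta\|\eta\|).
\end{equation}
Since $\cE_2=\cO(Q/T)$ and $X(y)=\cO(\delta)$, this proves \eqref{size}.

Let $\mathcal R$ stand for any term that is $\cO(\kappa(1+e+Q))$. From \eqref{log} and $\beta+2=a$, we get
\begin{align}
\cE_1'&=-a\|v\|^2+2T\big(f(x)-f^*+\ip\mu h\big)+a^2\|\eta\|^2+\frac{e'}2\|x\|^2\label{E1}\\
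&=-a\|v\|^2+2T\Phi-2a\ip d\eta+a^2\|\eta\|^2+\frac{e'}2\|x\|^2+\mathcal R.\nonumber
\end{align}
Put $z=(a^2\eta-a\beta d)/T=ah-a\beta d/T$. Since $d'=D\widehat\Lambda(y)y'-\beta\eta$, we have $z=\cO(\sqrt Q/T)=\cO(1/t)$ and $z'=aAv+\cO(\sqrt Q/T)$. Using \eqref{split} and \eqref{rel}, we obtain
\begin{align*}
\cE_2'&=a\ip{v}{NAv}-T\ip\nu z+\mathcal R\\
&=a(\|v\|^2-\|w\|^2)-a^2\|\eta\|^2+(a^2+a\beta)\ip d\eta-a\beta\|d\|^2+\mathcal R .
\end{align*}
The formula for $d'$ also gives
\[
(a\|d\|^2)'\le2a\ell\|d\|\|w\|-2a\beta\ip d\eta+\mathcal R .
\]
Next,
\begin{equation}\label{w}
w'=P'v-aw-TP\nabla f-ePx ,
\end{equation}
and $(P\nabla f)(x)=(P\nabla f)(y)+\cO(\|\eta\|/T)$. Lemma \ref{lem:geo}(i) therefore yields
\[
\ip{w}{X(y)}'=-T\ip{\nabla f(y)}{X(y)}+\ip{y'}{X(y)'}+\mathcal R\le-T\Phi+\|w\|^2+\mathcal R .
\]
When we add these estimates, the terms in $\|v\|^2$, $\|\eta\|^2$ and $\ip d\eta$ cancel, which leaves
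\[
\cE'\le-(a-k)\|w\|^2+2a\ell\|d\|\|w\|-a\beta\|d\|^2-(k-2)T\Phi+\frac{e'}2\|x\|^2+\mathcal R .
\]
For $k=2$, the quadratic form in $(\|w\|,\|d\|)$ is negative definite by (H3). It remains so for $k$ slightly larger than $2$.
\end{proof}

Let $r_0=\min\{r,2\}$, $q=t^{r_0-2}Q$ and $\cH=t^{r_0-2}\cE$. Since $e'=(2-r)e$ and $r_0\le r$, Lemma \ref{lem:energy} gives
\begin{equation}\label{H}
\begin{aligned}
\cH&=q+\frac c2t^{r_0-r}\|x\|^2+\cO(\kappa(1+q)),\\
\cH'&\le-\gamma t^{r_0-2}W-(2-r_0)q+C\kappa(1+q).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:stab}
There is $\delta_0>0$ such that every solution with $\Delta(t_1)<\delta_0$ for some $t_1$ is attracted by $S$. In particular, the initial data of attracted solutions form an open set. Along each attracted solution, $q=\cO(t^\theta)$ for every $\theta>0$.
\end{theorem}

\begin{proof}
By \eqref{H}, there is $\delta_1>0$ with the following property. As long as $\delta\le\delta_1$, $1/t\le\delta_1$ and $Q\le T$, the quantities $1+\cH$ and $1+q$ are comparable, and
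\begin{equation}\label{gron}
(1+\cH)'\le C_1\kappa(1+\cH),\qquad C_1\kappa\le r_0/2 .
\end{equation}
Note that $Q/T\le C\Delta^2$ on $\mathcal U$. Integrating \eqref{gron} from $t_1$, we get
\begin{equation}\label{decay}
\frac{Q(t)}{t^2}=\frac{q(t)}{t^{r_0}}\le C\big(t_1^{-r_0}+\Delta(t_1)^2\big)\Big(\frac{t_1}t\Big)^{r_0/2}.
\end{equation}
Moreover, $\Phi+\|h\|^2\le CQ/T$, while $\Phi+\|h\|^2$ has a positive minimum on $\{\delta=\delta_1\}$ by (H1). If $\delta_0$ is small, neither $\delta=\delta_1$ nor $Q=T$ can be reached. The solution is thus global, and $Q/T\to0$. By (H1) and compactness, $\delta\to0$, and so $\Delta\to0$. Finally, \eqref{gron} and $\kappa\to0$ give the bound on $q$.
\end{proof}

The starting point need not be close to $S$.

\begin{proposition}\label{prop:basin}
Suppose that $K=\{x\in M:f(x)\le f_1\}$ is compact, that $Dh$ is surjective on $K$, and that $P\nabla f\ne0$ on $K\setminus S$. Let $(x_0,\dot x_0,\lambda_0)$ satisfy $x_0\in M$ and $f(x_0)+\frac12\|\dot x_0\|^2<f_1$. If $t_0$ is large enough, the solution with these data at time $t_0$ is attracted by $S$.
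\end{proposition}

\begin{proof}
Let $K'$ be a compact neighborhood of $K$ in $\R^n$ on which $Dh$ is surjective, and put $\Psi=\frac12\|\dot x\|^2+f(x)+\frac{T}{2a}\|h\|^2$. We work on the maximal interval on which $x\in K'$ and $\Psi\le f_1$, and $o(1)$ refers to $t_0\to\infty$, uniformly on that interval. There $\dot x$ and $th$ are bounded. By compactness $\dist(x,K)=o(1)$, so $x$ does not reach the boundary of $K'$.

By \eqref{split} and \eqref{log}, the vector $\tilde\mu=\mu+\beta N^Tv/T$ satisfies $\tilde\mu'=-\beta\tilde\mu+\cO(1)$. Hence $\mu$ is bounded. For small fixed $\theta>0$, set $Y=aNh+\theta P\nabla f$ and
\[
\widetilde\Psi=f^*+\frac{\cE_1+\ip vY}{T}=\Psi+o(1).
\]
The identity \eqref{E1} is exact, and together with \eqref{log} it gives
\begin{align*}
(\cE_1/T)'&\le-\alpha\|\dot x\|^2+\frac{a-1}{a}T\|h\|^2,\\
(\ip vY/T)'&\le(a+C\theta)\|\dot x\|^2-T\|h\|^2-\theta\|P\nabla f\|^2+o(1).
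\end{align*}
Thus $\widetilde\Psi'\le-\frac12\|\dot x\|^2-\frac Ta\|h\|^2-\theta\|P\nabla f\|^2+o(1)$. We also have $\|\lambda\|/t\le t\|h\|/a+o(1)$. So, by the assumption on $K$, the derivative $\widetilde\Psi'$ stays below a negative constant as long as $\Delta\ge\delta_0$. During that time $\Psi<f_1$. Since $\widetilde\Psi$ is bounded below, $\Delta<\delta_0$ at some finite time, and Theorem \ref{thm:stab} applies.
\end{proof}

\subsection{Adiabatic invariants and fast convergence rates}

A nonempty set $B\subset\{1,\dots,m\}$ is a \emph{band} if $\sigma_i\ne\sigma_j$ everywhere on $S$ whenever $i\in B$ and $j\notin B$. The corresponding spectral projector $\Pi_B(x)$ of $G(x)$ is smooth near $S$. The \emph{action} of the band is
\[
I_B=\frac12\ip{u}{\Gamma^{-3}\Pi_Bu}+\frac a2\ip{\nu}{\Gamma^{-1}\Pi_B\nu}.
\]
The set of all indices is always a band. Its action $I$ is comparable to $\|\zeta\|^2$.

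\begin{theorem}\label{thm:action}
Suppose that $r\ge2$ and (NR) holds. For each attracted solution and each band $B$, there is $J_B\ge0$ such that $I_B=J_B+\cO(t^{-1+\theta})$ for every $\theta>0$.
\end{theorem}

We write $J$ for the limit of $I$. Singular values are allowed to cross inside a band.

\begin{proof}
Write $\cO^*(t^j)$ for a quantity that is $\cO(t^{j+\theta})$ for every $\theta>0$. By Theorem \ref{thm:stab}, \eqref{taylor} and \eqref{w},
\[
v,\ \zeta=\cO^*(1),\qquad h=\cO^*(t^{-2}),\qquad P\nabla f=\cO^*(t^{-1}),\qquad w'=\cO^*(t).
\]
Let $\cD=a^{-1}\ip{u}{\nabla_\nu}-\ip{G\nu}{\nabla_u}$. If $K$ is a polynomial in $(w,e,\zeta)$ whose coefficients are smooth in $x$, then \eqref{osc} gives
\begin{equation}\label{corr}
(K/T)'=\cD K+\cO^*(t^{-1}).
\end{equation}
It suffices to find such a $K$ with $I_B'=\cD K+\cO^*(t^{-1})$. Indeed, then $(I_B-K/T)'=\cO^*(t^{-1})$, and integration with respect to $d\tau=dt/t$ proves the theorem.

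Locally in $x$, write $\Gamma^{-k}\Pi_B=\psi_k(G)$, where $\psi_k(z)=z^{-k/2}$ near the eigenvalues of the band and $\psi_k=0$ near the others. Differentiating $N^T(\nabla f+A^T\Lambda)=0$, we find
\[
-D\Lambda\,N=\Theta+\cO(\|P\nabla f\|),\qquad \Theta=N^T\Big(\nabla^2f+\sum_j\Lambda_j\nabla^2h_j\Big)N=\Theta^T .
\]
Put $H=(\partial_wA)A^T$, so that $\partial_wG=H+H^T$ and $D^2h[w,Nu]=HG^{-1}u$. Since $\cD I_B=0$, \eqref{osc} and \eqref{rel} yield
\[
I_B'=R_1+R_2+R_3+\cO^*(t^{-1}).
\]
Here $R_j$ is a polynomial of the above type, homogeneous of degree $j$ in $\zeta$, and
\[
R_2=\frac12\ip{u}{\partial_w(\psi_3(G))u}+\frac a2\ip{\nu}{\partial_w(\psi_1(G))\nu}+2\ip{\psi_3(G)u}{HG^{-1}u}+a\ip{\psi_1(G)\nu}{\Theta u}.
\]
On homogeneous polynomials of degree $j$ in $\zeta$, the eigenvalues of $\cD$ are $\mathrm{i}a^{-1/2}(\pm\sigma_{i_1}\pm\dots\pm\sigma_{i_j})$. By (NR), $\cD$ is invertible near $S$ for $j=1,3$, with an inverse that is smooth in $x$. This defines $K_1=\cD^{-1}R_1$ and $K_3=\cD^{-1}R_3$.

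For $R_2$, use an orthonormal eigenbasis of $G(x)$, with eigenvalues $g_i=\sigma_i^2$. The entries of $\partial_w(\psi(G))$ are $\psi[g_i,g_j](\partial_wG)_{ij}$, where $\psi[\cdot,\cdot]$ is the divided difference. With $p_{ij}=\psi_3[g_i,g_j]+2\psi_3(g_i)/g_j$, we have
\[
R_2=\sum_{i,j}H_{ij}\big(p_{ij}u_iu_j+a\psi_1[g_i,g_j]\nu_i\nu_j\big)+\frac a2\sum_{i,j}\Theta_{ij}\big(\psi_1(g_i)\nu_iu_j+\psi_1(g_j)u_i\nu_j\big).
\]
Define
\[
k_{ij}=\frac{\psi_1[g_i,g_j]+g_jp_{ij}}{g_i-g_j}.
\]
At $g_i=g_j=g$ the numerator equals $\psi_1'(g)+g\psi_3'(g)+2\psi_3(g)=0$. So $k_{ij}$ extends to a holomorphic function of $(g_i,g_j)$. From $\cD u_i=-g_i\nu_i$ and $\cD\nu_i=u_i/a$, one checks that $\cD K_2=R_2$ for
\begin{align*}
K_2={}&a\sum_{i,j}H_{ij}\big(p_{ij}\nu_iu_j+k_{ij}(\nu_iu_j-u_i\nu_j)\big)\\
&+\frac a2\sum_{i,j}\Theta_{ij}\big(a\psi_1(g_j)\nu_i\nu_j-\psi_1[g_i,g_j](u_iu_j+ag_j\nu_i\nu_j)\big).
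\end{align*}
For holomorphic $\phi$, the matrix with entries $\phi(g_i,g_j)H_{ij}$ is
\[
\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\phi(z_1,z_2)(z_1-G)^{-1}H(z_2-G)^{-1}\,dz_1\,dz_2 ,
\]
and the same holds with $\Theta$ in place of $H$. Hence $K_2$ is independent of the basis and smooth in $x$. We take $K=K_1+K_2+K_3$.
\end{proof}

\begin{theorem}\label{thm:rates}
Suppose that $r<2$, or that (EB) holds, or that (NR) holds. Then $q$ is bounded along every attracted solution, and with $r_0=\min\{r,2\}$,
\[
|f(x(t))-f^*|=\cO\Big(\frac1{t^{r_0}}\Big),\qquad \|h(x(t))\|=\cO\Big(\frac1{t^{1+r_0/2}}\Big),\qquad \|\dot x(t)\|=\cO\Big(\frac1{t^{r_0/2}}\Big).
\]
If $r\ge2$ and (EB) holds, then in addition $\cE$ converges and $\int^{\infty}W\,d\tau<\infty$.
\end{theorem}

\begin{proof}
Since $|f(x)-f^*|\le\Phi+C\|h\|$, the rates follow from the boundedness of $q$.

\textbf{Case I:} $r<2$. As $\kappa\to0$, \eqref{H} gives $\cH'\le-\gamma_1\cH+C$ for large $t$, with some $\gamma_1>0$. So $\cH$ and $q$ are bounded.

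\textbf{Case II:} $r\ge2$ and (EB) holds. By \eqref{decay} and (EB), $\kappa$ decays like a power of $t$, so $\int^\infty\kappa\,d\tau<\infty$. Then $q=Q$ is bounded by \eqref{gron}, and $\cE'\le-\gamma W+C\kappa$ gives the last assertion.

\textbf{Case III:} $r\ge2$ and (NR) holds. By Theorem \ref{thm:action}, $u$ and $\lambda$ are bounded. Since $\mu'=\beta(\lambda-\mu)$, so are $\mu$, $\eta$ and $d$. Hence $Q\le W+C$ by \eqref{rel}, and \eqref{H} again gives $\cH'\le-\gamma_1\cH+C$ for large $t$.
\end{proof}

\subsection{Almost every trajectory keeps oscillating}

The idea of the next proof is that a solution with $J=0$ approaches an approximately invariant manifold faster than any fixed power of $t$, whereas the flow contracts volumes only by a fixed power. The successive approximations of this manifold are a classical device; see, e.g., \cite{Nei}.

\begin{theorem}\label{thm:ae}
Suppose that $r\ge2$ and (NR) holds, and fix $t_0>0$. The initial data in $\R^{2n+m}$ whose solutions are attracted by $S$ and have $J=0$ form a Lebesgue null set.
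\end{theorem}

\begin{proof}
Let $\vartheta=1/t$, $s=t^2/2$, $p=P\dot x$ and $\bx=(x,p,\vartheta,\epsilon)$. Then $\dot x=p+\vartheta N(u-ah)$ and
\[
\dot p=(\partial_{\dot x}P)\dot x-\alpha\vartheta p-P\nabla f-\epsilon Px,\qquad \dot\vartheta=-\vartheta^2,\qquad \dot\epsilon=-r\vartheta\epsilon .
\]
These equations have the form $d\bx/ds=\vartheta F(\bx,\zeta)$ with $F$ smooth. Only the $(x,p)$ components of $F$ depend on $\zeta$, and they do so only through $\vartheta u$. Dividing \eqref{osc} by $T$, we get
\[
\frac{d\zeta}{ds}=\Big(-G\nu+D^2h[\dot x,\dot x]-\epsilon Ax,\ \frac ua-\vartheta D\Lambda\,\dot x\Big)=L\zeta+b(\bx)+\vartheta R(\bx,\zeta).
\]
Here $L\zeta=(-G\nu,u/a)$ defines an invertible matrix $L(x)$, $b=(D^2h[p,p]-\epsilon Ax,0)$, and $R$ is smooth. Define smooth functions of $\bx$ by
\[
Z_0=-L^{-1}b,\qquad Z_{j+1}=-L^{-1}\big(b+\vartheta R(\bx,Z_j)-\vartheta DZ_j\,F(\bx,Z_j)\big).
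\]
By induction, $Z_{j+1}-Z_j$ is $\vartheta^{j+1}$ times a smooth function. Differentiation in $\vartheta$ loses no power here, because the $\vartheta$ component of $F$ is $-\vartheta^2$. Fix $j$ with $2m(j-1)>\alpha n$. Then $\tilde\zeta=(\tilde u,\tilde\nu)=\zeta-Z_j(\bx)$ satisfies
\begin{equation}\label{tilde}
\frac{d\tilde\zeta}{ds}=L\tilde\zeta+\vartheta\big(R(\bx,\zeta)-R(\bx,Z_j)\big)-\vartheta DZ_j\big(F(\bx,\zeta)-F(\bx,Z_j)\big)+\cO(\vartheta^{j+1}).
\end{equation}

Consider an attracted solution with $J=0$. By Theorems \ref{thm:action} and \ref{thm:rates}, $\zeta=\cO(t^{-1/3})$, $p=\cO(1/t)$ and $w'=\cO(t)$. Hence $Z_j$ and its derivatives in $(x,p)$ are $\cO(1/t)$ along the solution, and the term with $DZ_j$ in \eqref{tilde} is $\cO(\vartheta^3\|\tilde\zeta\|)$. The term with $R$ equals
\[
\vartheta^2\big(2D^2h[v,N\tilde u]-D^2h[N\tilde u,N\tilde u],\ -D\Lambda\,N\tilde u\big),
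\]
and $x'=v=w+\cO(t^{-1/3})$. Multiplying \eqref{tilde} by $T$, we obtain
\[
\tilde\zeta'=TL\tilde\zeta+(2HG^{-1}\tilde u,\ \Theta\tilde u)+\cO\big(t^{-1/3}\|\tilde\zeta\|+t^{1-j}\big).
\]
These are the linear terms that produced $R_2$ in the proof of Theorem \ref{thm:action}. Therefore $\tilde I=I(x,\tilde\zeta)-K_2(x,w,\tilde\zeta)/T$, which is comparable to $\|\tilde\zeta\|^2$ for large $t$, satisfies
\[
|\tilde I'|\le C\big(t^{-1/3}\tilde I+t^{1-j}\tilde I^{1/2}\big).
\]
We have $\tilde I\to0$ and $\int^\infty t^{-1/3}d\tau<\infty$. Gronwall's inequality for $\tilde I^{1/2}$, applied backward from infinity, gives $\tilde\zeta=\cO(t^{1-j})$.

It follows that the set in the statement is covered by the sets $\mathcal N_i$, $i\in\mathbb N$, of initial data whose solutions are global and satisfy
\[
x\in\mathcal U,\qquad\|p\|\le1,\qquad\|\zeta-Z_j(\bx)\|\le i\,t^{1-j}\qquad\text{for all }t\ge i .
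\]
For given $t$, $x$ and $p$, these conditions confine $(tA\dot x,\lambda)$ to a ball of radius $i\,t^{1-j}$ in $\R^{2m}$. So the image of $\mathcal N_i$ at time $t$ has volume at most $C_it^{-2m(j-1)}$. On the other hand, the vector field of \eqref{sys} in the variables $(x,\dot x,\lambda)$ has divergence $-\alpha n/t$, so the flow multiplies volumes by $(t_0/t)^{\alpha n}$. The outer measure of $\mathcal N_i$ is thus $\cO(t^{\alpha n-2m(j-1)})$ as $t\to\infty$, and it is zero.
\end{proof}

\section{Convergence of the trajectory to the selected solution}

We test the equation of motion against the admissible fields of Lemma \ref{lem:geo}. Given such a field $E$ near $\bar x\in S$, set $\widetilde E(x)=P(x)E(\pi(x))$ and $\varphi=\ip{\nabla f}{\widetilde E}$. Since $A\widetilde E=0$, \eqref{taylor} and \eqref{log} give, for $x$ near $\bar x$,
\begin{equation}\label{test}
\begin{aligned}
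\ip{w}{\widetilde E}'=\ip{v}{\widetilde E}'&=-a\ip{w}{\widetilde E}-T\varphi(x)-e\ip{x}{\widetilde E}+\ip{v}{D\widetilde E\,v},\\
T\varphi(x)&\le CT\Phi+a\ip{\nabla\varphi(x)}{N\eta}+C\|\eta\|^2/T .
\end{aligned}
\end{equation}
For $r\ge2$ and a symmetric $m\times m$ matrix $\bJ$, define
\[
U_{\bJ}(x)=\frac{c_0}2\|x\|^2+\tr\big(\bJ\,\Gamma(x)\big),
\]
with $c_0$ as in \eqref{U}. In Lemma \ref{lem:window} and in the proofs below, all quantities are regarded as functions of $\tau$.

\begin{lemma}\label{lem:window}
Let $r\ge2$, and consider an attracted solution with $Q$ bounded. Suppose that $\tau_k\to\infty$, $x(\tau_k)\to\bar x$ and $\int_{\tau_k-1}^{\tau_k}W\,d\tau\to0$, and that $\cE\to\bar\cE$ uniformly on the intervals $[\tau_k-1,\tau_k]$. Then there is a positive semidefinite $\bJ$ commuting with $\Gamma(\bar x)$ such that $\bar x$ is stationary for $U_{\bJ}$ on $S$ and $U_{\bJ}(\bar x)=\bar\cE$. If (NR) holds, then $\tr(\bJ\,\Pi_B(\bar x))=J_B$ for each band $B$.
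\end{lemma}

\begin{proof}
By \eqref{rel}, $x\to\bar x$ uniformly on these intervals. Fix a smooth $\chi\ge0$ with compact support in $(-1,0)$ and integral $1$, and write
\[
\av(g)=\lim_{k\to\infty}\int\chi(\tau-\tau_k)g(\tau)\,d\tau .
\]
We pass to a subsequence along which $\av(\zeta)$ and $\av(\zeta\zeta^T)$ exist. Matrices outside an average are evaluated at $\bar x$.

For bounded $g$, integration by parts gives $\av(g'/T)=0$. Taking $g=u$ and $g=u\nu^T$ and using \eqref{osc}, we obtain
\[
\av(\nu)=0,\qquad \av(uu^T)=aG\av(\nu\nu^T).
\]
Both averages in the second identity are symmetric, so they commute with $G$. Hence
\[
\bJ=\Gamma^{-3}\av(uu^T)=a\Gamma^{-1}\av(\nu\nu^T)
\]
is positive semidefinite and commutes with $\Gamma$, and $\av(I_B)=\tr(\bJ\Pi_B)$. Under (NR), this equals $J_B$. By \eqref{rel} and \eqref{size},
\begin{equation}\label{Elim}
\cE=\frac12\ip{u}{G^{-1}u}+\frac a2\|\nu\|^2+\frac{c_0}2\|x\|^2+\Big(\frac12\|w\|^2+T\Phi+\frac a2\|d\|^2\Big)+o(1).
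\end{equation}
Averaging this identity gives $\bar\cE=U_{\bJ}(\bar x)$.

Now let $E$ be admissible and $\xi=E(\bar x)$. We average \eqref{test}. After integration by parts, the left side has average zero, because $\int_{\tau_k-1}^{\tau_k}\|w\|\,d\tau\to0$. We also have $\av(T\Phi)=0$ and $\av(\eta)=\av(\nu+d)=0$. Therefore
\[
c_0\ip{\bar x}{\xi}-\av\ip{Nu}{D\widetilde E\,Nu}\ge0 .
\]
Differentiating $A\widetilde E=0$ in the direction $Nu$ shows that
\[
\ip{Nu}{D\widetilde E\,Nu}=-\ip{G^{-1}u}{D^2h[\widetilde E,Nu]}=-\frac12\ip{G^{-1}u}{(\partial_{\widetilde E}G)G^{-1}u}.
\]
The average of the right side is $-\frac12\tr(\bJ\Gamma^{-1}\partial_\xi G)=-\tr(\bJ\,\partial_\xi\Gamma)$. Thus $\partial_\xi U_{\bJ}(\bar x)\ge0$, and Lemma \ref{lem:geo}(ii) completes the proof.
\end{proof}

Under (CM), the indices split into bands $B$ whose singular values coincide on $S$. The functions $\sigma_B=\tr(\Gamma\Pi_B)/|B|$ are smooth near $S$. With the constants $J_B$ of Theorem \ref{thm:action}, they define the function $U$ in \eqref{U}, and $\sum_BJ_B=J$.

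\begin{theorem}\label{thm:select}
Let $r\ge2$, and consider a solution of \eqref{sys} attracted by $S$.
\begin{itemize}
\item[(i)] If (NR) and (CM) hold, then $x(t)$ has a cluster point $\bar x$ that is stationary for $U$ on $S$ and satisfies $\limsup_{t\to\infty}U(x(t))=U(\bar x)$. If $\bar x$ is a strict local minimizer of $U$ on $S$, in particular if $U$ has only one stationary point on $S$, then $x(t)\to\bar x$.
\item[(ii)] If (NR), (CM) and (EB) hold, then every cluster point of $x(t)$ is stationary for $U$ on $S$. If the stationary points are isolated, then $x(t)$ converges.
\item[(iii)] If (EB) holds, then every cluster point $\bar x$ is stationary for $U_{\bJ}$ on $S$, for some positive semidefinite $\bJ$ that commutes with $\Gamma(\bar x)$ and may depend on $\bar x$. If (NR) holds as well, then $\tr\bJ=J$.
\end{itemize}
Whenever (NR) holds, $J>0$ for almost all initial data of attracted solutions.
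\end{theorem}

\begin{proof}
In each case $Q$ is bounded, by Theorem \ref{thm:rates}. The last assertion is Theorem \ref{thm:ae}.

Under (EB), $\cE$ converges and $W$ is integrable. So Lemma \ref{lem:window} applies to every cluster point, which proves (iii).

Suppose that (NR) and (CM) hold, and let $\bar x$ and $\bJ$ be as in Lemma \ref{lem:window}. The smooth matrix function $\Gamma-\sum_B\sigma_B\Pi_B$ vanishes on $S$, so its derivative vanishes in every direction $\xi\in T_S(\bar x)$. With respect to the bands, $\bJ$ is block diagonal, while $\partial_\xi\Pi_B$ has zero diagonal blocks. Hence
\[
\tr(\bJ\,\partial_\xi\Gamma)=\sum_BJ_B\,\partial_\xi\sigma_B ,
\]
and $\bar x$ is stationary for $U$. The set of cluster points is connected, so (ii) follows.

For (i), choose $\tau_k\to\infty$ such that $\cE(\tau_k)\to\bar\cE=\limsup\cE$ and $x(\tau_k)\to\bar x$. By \eqref{diss}, $\cE'\le-\gamma W+o(1)$. Thus, uniformly for $\tau\in[\tau_k-1,\tau_k]$,
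\begin{equation}\label{limsup}
\cE(\tau_k)+\gamma\int_\tau^{\tau_k}W-o(1)\le\cE(\tau)\le\bar\cE+o(1).
\end{equation}
So Lemma \ref{lem:window} applies, and $\bar x$ is stationary for $U$ with $U(\bar x)=U_{\bJ}(\bar x)=\bar\cE$. The first two terms in \eqref{Elim} add up to $\sum_B\sigma_BI_B+o(1)$. Hence $U(x)\le\cE+o(1)$, and $\limsup U(x)=U(\bar x)$.

The set of cluster points is therefore a connected subset of $\{x\in S:U(x)\le U(\bar x)\}$ that contains $\bar x$. If $\bar x$ is a strict local minimizer, this subset is $\{\bar x\}$. Finally, since $S$ is compact, a unique stationary point is the unique global minimizer.
\end{proof}

We turn to the case of a slowly vanishing Tikhonov parameter, in which none of (EB), (NR) and (CM) is needed.

\begin{theorem}\label{thm:slow}
Let $0<r<2$, and consider a solution of \eqref{sys} attracted by $S$. There is a stationary point $\bar x$ of $\|\cdot\|^2$ on $S$ such that
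\[
\liminf_{t\to\infty}\|x(t)-\bar x\|=0,\qquad\limsup_{t\to\infty}\|x(t)\|=\|\bar x\| .
\]
If $\bar x$ is a strict local minimizer of the norm on $S$, then $x(t)\to\bar x$. In particular, if $\|\cdot\|^2$ has only one stationary point on $S$, then $x(t)$ converges to the minimal norm point of $S$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:rates} and \eqref{H},
\[
\cH=q+\frac c2\|x\|^2+o(1),\qquad\cH'\le-(2-r)q+o(1).
\]
Choose $\tau_k\to\infty$ with $\cH(\tau_k)\to\bar\cH=\limsup\cH$. As in \eqref{limsup}, $\cH\to\bar\cH$ uniformly on $[\tau_k-1,\tau_k]$, and the integral of $q$ over this interval tends to zero. On the same interval, $e$ is comparable to $e_k=e(\tau_k)\to\infty$.

Divide the interval into $\lceil\sqrt{e_k}\,\rceil$ equal parts, of length $l_k$. On one of them, say $[\tau_k^*-l_k,\tau_k^*]$, the mean of $q$ tends to zero. Since $Q=eq/c$, the integral of $\|v\|$ over this part tends to zero. Along a subsequence, $x$ therefore converges uniformly there to some $\bar x\in S$, and $\bar\cH=\frac c2\|\bar x\|^2$. As $q\ge0$, this gives $\limsup\|x\|=\|\bar x\|$.

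Let $E$ be admissible at $\bar x$. By \eqref{test},
\[
e\ip{x}{\widetilde E}\ge-\ip{w}{\widetilde E}'-C(1+Q).
\]
Multiply by $(e_kl_k)^{-1}\chi((\tau-\tau_k^*)/l_k)$, with $\chi$ as in Lemma \ref{lem:window}, and integrate. Since $e_kl_k^2\to1$, integration by parts bounds the first term on the right by $C\int\|v\|\,d\tau\to0$. The second term tends to zero because $e_k\to\infty$ and the mean of $q$ tends to zero. Hence $\ip{\bar x}{E(\bar x)}\ge0$, and $\bar x$ is stationary. The remaining claims follow from connectedness, as in Theorem \ref{thm:select}(i).
\end{proof}

\begin{remark}
When there are several stationary points, these theorems do not exclude convergence to one that is not a local minimizer. Without (NR), we do not prove that the matrix $\bJ$ in Theorem \ref{thm:select}(iii) is typically nonzero. The value $\alpha=3$ is not covered.
\end{remark}

\section{Examples}

\subsection{A single constraint}

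For $m=1$, conditions (NR) and (CM) hold and $U=\frac{c_0}2\|x\|^2+J\|\nabla h(x)\|$. When $r>2$, the size of $J>0$ does not affect the stationary points, and we obtain a selection rule that is independent of the initial data.

\begin{corollary}
Let $m=1$ and $r>2$, and suppose that (EB) holds. For almost every attracted solution, all cluster points of $x(t)$ are stationary for $\|\nabla h\|$ on $S$.
\end{corollary}

For instance, take $f=0$ and $h(x)=(x_1-3)^2+4(x_2-3)^2-1$, so that $S=M$ is an ellipse. Our assumptions hold for every $\alpha>3$, and Proposition \ref{prop:basin} applies to every feasible starting point. On $S$ we have $\|\nabla h\|^2=4+48(x_2-3)^2$, whose stationary points are the four vertices. None of them is stationary for the norm.

For $r>2$, almost every attracted trajectory thus converges to a vertex. For $r=2$ and $J>0$, the minimal norm solution is not stationary for $U$. It is therefore almost never even a cluster point, whatever the value of $c$. So the restriction $r<2$ in Theorem \ref{thm:slow} is sharp.

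\subsection{Linear constraints with a weight}

The next result applies to the convex problem of \cite{ZHF}. Only the description of the feasible set is changed.

\begin{corollary}\label{cor:weight}
Let $f$ be smooth and convex, and let $A_0$ be a surjective matrix whose singular values satisfy (NR). Suppose that the problem $\min\{f(x):A_0x=b\}$ has a nonempty compact solution set $S$, with multiplier $\lambda^*$. Let $\alpha>3$, $r>2$ and $z\in\R^n$, and choose $\theta>0$ with $\theta\|\lambda^*\|^2<(\alpha-3)^2/(\alpha-1)$. Apply \eqref{sys} to
\[
h(x)=(1+\theta\|x-z\|^2)(A_0x-b).
\]
Then $|f(x(t))-f^*|+\|A_0x(t)-b\|=\cO(1/t^2)$ along every attracted solution, and $x(t)\to\mathrm{Proj}_Sz$ along almost every attracted solution.
\end{corollary}

\begin{proof}
Put $\omega=1+\theta\|x-z\|^2$. On $M$ we have $Dh=\omega A_0$, so (H1), (H2)(a), (NR) and (CM) hold. With $\widehat\Lambda=\lambda^*/\omega$ we get $\ell\le\sqrt\theta\|\lambda^*\|$, which gives (H3). The rates follow from Theorem \ref{thm:rates}. If $J>0$, then $U|_S$ is a positive multiple of $\omega$. Its only stationary point on the convex set $S$ is $\mathrm{Proj}_Sz$, and Theorem \ref{thm:select}(i) applies.
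\end{proof}

With $z=0$ and $c=0$, the system finds the minimal norm solution and keeps the rate $\cO(1/t^2)$ without any Tikhonov term. With $z\in S$, it finds a prescribed solution, however small $\theta$ is.

\subsection{Normalized constraints}

The hidden term can also be removed. Multiply $h$ by a smooth positive definite matrix function that equals $\Gamma^{-1}$ near $S$. The feasible set is unchanged, and all singular values of the new Jacobian equal $1$ on $S$. Hence (NR) and (CM) hold, and the sum in \eqref{U} is constant on $S$. Theorems \ref{thm:rates} and \ref{thm:select}(i) give the following.

\begin{corollary}
Suppose that the constraints are normalized in this way and satisfy (H1)--(H3). Let $\epsilon(t)=c/t^2$ with $c>0$. Then $|f(x(t))-f^*|+\|h(x(t))\|=\cO(1/t^2)$ along every attracted solution. If $\|\cdot\|^2$ has only one stationary point on $S$, then $x(t)$ converges to the minimal norm point of $S$.
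\end{corollary}

\end{document}
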